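# The minimal number of state variables for exponential multi-server queues fed by $K$ customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Inoue and Takine compute the time-dependent queue length distribution of a queue fed by $K$ customers with i.i.d. arrival times. Their procedure propagates the joint distribution of the numbers of arrivals and departures, which has about $K^2/2$ entries. We ask how many real variables any procedure, linear or not, must carry forward in time. We require that the variables depend continuously on the past arrival density and that the procedure handle all positive piecewise constant densities. For $c\le K$ exponential servers and no error, the minimum is exactly $1+(K-c)(K+c+1)/2$. Asking only for the mean queue length saves at most $(c+1)(c+2)/2$ variables. For a small $\ell_1$ error $\epsilon=e^{-\Lambda}$, we determine the minimum up to constant factors for all $K>c$, when $c$ and the horizon (at least two mean service times) are fixed. For $K\ge\Lambda$ it is $\Lambda^{2-o(1)}$, whereas $O(\Lambda)$ variables suffice under Poisson arrivals.

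## 1 Introduction

A numerical method for a time-dependent queue usually moves forward through the day. It stores a vector that describes the present state and updates it as the arrival rate changes. The length of this vector limits the size of the systems that can be treated, so it is useful to know how short it can be.

*Closures of time-dependent queues.* For the $\mathrm M_t/\mathrm M/c$ queue, the standard vector is the queue length distribution. Closure methods replace it by a few variables that obey nonlinear differential equations. This approach was used by Rothkopf and Oren [13] and developed in, among others, [4, 6, 11]. A closure need not be linear, so counting the states of a Markov chain says nothing about how small a closure can be.

*Motivation.* In the continuous-time binomial process (CTBP), exactly $K$ customers arrive at i.i.d. times in $(0,T]$. Hayashi, Inoue and Takine [8] express the resulting queue length distribution through the joint distribution of the numbers of arrivals and departures in an auxiliary Poisson model. They then compute it to a prescribed error. Their vector has $O(K^2|\mathcal S|)$ entries, where $\mathcal S$ is the set of service phases. They name this size as an obstacle in [8] and again in their work on balking [9]. We investigate whether the second factor $K$ is a feature of their method or of the queue itself.

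*Related Work.* Fluid and diffusion limits for this model are derived in [10], and transform solutions for finite customer pools in [3]. We know of no earlier lower bound on the dimension of a closure for it.

Two general ideas in our proofs come from elsewhere. The first is the principle of realization theory that a system is minimal when its states can be both reached and distinguished [7, 14]. The second is the use of the Borsuk–Ulam theorem against continuous encodings, as in DeVore, Howard and Micchelli [5]. The work specific to the queue is to construct enough independent perturbations of the arrival density, and to estimate how strongly the later queue length responds to them.

*Main Contributions.* We consider procedures whose stored variables depend continuously on the past density and which handle all positive piecewise constant densities (Definition 1).

1. For the CTBP/M/$c$ queue with $K\ge c$, exact computation needs exactly $1+(K-c)(K+c+1)/2$ variables. For fixed $c$, computing only the mean saves a bounded number of them (Theorem 7).
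2. For fixed $c$, the quadratic lower bound persists at errors $K^{-O(K)}$. This requires at least one mean service time on each side of the epoch at which the variables are counted (Theorem 10).
3. If the horizon is also fixed, we find the order of the minimum for all $K>c$ and all small errors. For large $K$ it is, up to logarithmic factors, the square of a number that suffices under Poisson arrivals (Theorem 11).
4. For one server with $\kappa$-stage Erlang service, the exact minimum is $\kappa K(K+1)/2$. Hence the factor $|\mathcal S|$ is also necessary in general (Proposition 13).

Section 2 defines the problem. Sections 3 and 4 treat exact and approximate computation, respectively. Section 5 contains examples, and Section 6 discusses what remains open.

## 2 Model

The CTBP/M/$c$ queue starts empty and has $c$ exponential servers. We take the mean service time as the unit of time. The $K$ arrival times are i.i.d. with a positive piecewise constant probability density function (pdf) $f$ on $(0,T]$. The number of pieces is arbitrary. Let $A(t)$ and $D(t)$ count arrivals and departures, and let $\boldsymbol\pi(t,K)$ be the probability mass function (pmf) of $L(t)=A(t)-D(t)$.

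Fix an epoch $\tau\in(0,T)$ and the value $\varphi=\int_0^\tau f(t)\,\mathrm dt\in(0,1)$. Then $f$ is specified by two pdfs: the *past* $g=f/\varphi$ on $(0,\tau]$, and the *future* $h=f/(1-\varphi)$ on $(\tau,T]$.

**Definition 1.** An *$\epsilon$-summary of dimension $d$* is a map $\sigma$ from pasts to $\mathbb R^d$ with the following properties.

(i) On each fixed partition of $(0,\tau]$, $\sigma(g)$ is continuous in the heights of $g$.

(ii) For some function $\Pi$, we have $\|\Pi(\sigma(g),h,t)-\boldsymbol\pi(t,K)\|_1\le\epsilon$ for all $g$, $h$ and $t\in(\tau,T]$.

We write $d(K,\epsilon;\varphi)$ for the least such $d$, and $d(K,\epsilon)=\max_\varphi d(K,\epsilon;\varphi)$.

**Remark 2.** No regularity is required of $\Pi$, and both maps may depend on $K,c,T,\tau,\varphi,\epsilon$. The untruncated vector of [8] at time $\tau$ is a $0$-summary. More generally, take any well-posed system of $d$ differential equations driven by $t$, $f(t)$ and $\int_0^tf$. If its state determines $\boldsymbol\pi(t,K)$ within $\epsilon$, then its state at $\tau$ is an $\epsilon$-summary. Without (i), one real number could encode all of $g$.

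Let $\nu$ be a probability measure on $[0,\tau]$, possibly with atoms. Let $q_{k,j}(\nu)$ be the probability of $j$ departures by time $\tau$ when $k$ customers arrive at i.i.d. times with law $\nu$. The joint pmf $\boldsymbol p(\nu)$ of $(A(\tau),D(\tau))$ has entries
$$
p_{k,j}(\nu)=B_k\,q_{k,j}(\nu),\qquad B_k=\binom Kk\varphi^k(1-\varphi)^{K-k},\qquad 0\le j\le k\le K .
$$
We regard $A=k$, $D=j$, $L=k-j$ and $N=K-k$ as functions of the state $(k,j)$. We write $\langle\delta,\psi\rangle=\sum_{k,j}\delta_{k,j}\psi(k,j)$ and $\mu_\ell=\max\{0,\min\{\ell,c\}\}$.

The $N$ outstanding customers have i.i.d. arrival times with pdf $h$. Therefore $\boldsymbol\pi(t,K)=\boldsymbol p(g)U_{h,t}$ for a stochastic matrix $U_{h,t}$ that does not depend on $g$. Define
$$
\|\delta\|_*=\sup_{h,t}\|\delta U_{h,t}\|_1\le\|\delta\|_1 .
$$
Every $\epsilon$-summary satisfies
$$
\sigma(g)=\sigma(g')\ \Longrightarrow\ \|\boldsymbol p(g)-\boldsymbol p(g')\|_*\le2\epsilon. \tag{1}
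$$
Conversely, a map that satisfies (i) and (1), with $\epsilon$ in place of $2\epsilon$, is an $\epsilon$-summary: let $\Pi$ use any one past with the given value of $\sigma$.

The bound $\|\delta U\|_1\le\|\delta\|_*$ extends to limits $U$ of the matrices $U_{h,t}$. We may therefore use futures with *bursts*. In such a future, each outstanding customer arrives at $\tau$, at $\tau+w$, or later, with prescribed probabilities. The queue is observed just after $\tau+w$, where $0\le w\le T-\tau$.

We use three classical results.

* **Borsuk–Ulam theorem.** A continuous map from the unit sphere of $\mathbb R^m$ to $\mathbb R^d$, $d<m$, takes equal values at some pair $v,-v$.
* **Markov's inequality** [2]. A polynomial $P$ of degree at most $K$ satisfies $\max_{[0,1]}|P'|\le2K^2\max_{[0,1]}|P|$.
* **Two-constants theorem** [12], applied to a slit disc. There is an absolute constant $\vartheta\in(0,1)$ such that every entire function $G$ satisfies
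$$
\max_{|z|\le1/4}|G|\le\Big(\max_{[1/2,1]}|G|\Big)^{\vartheta}\Big(\max_{|z|=2}|G|\Big)^{1-\vartheta}. \tag{2}
$$

## 3 The dimension of exact summaries

We first show that the later queue length distributions reveal the joint pmf at time $\tau$. We then show that the past can move almost all entries of this pmf independently.

### 3.1 Recovering the joint distribution from the queue length

Call a function $\psi$ *anchored at* $(k,j)$ if $|\psi|\le1$, $\psi(k,j)>0$, and $\psi(k',j')=0$ whenever $j'<j$, or $j'=j$ and $k'>k$.

**Lemma 3.** (a) *For $0\le j\le k\le K$, the function $\psi_{k,j}=K^{-j}\binom Dj1\{L=k-j\}$ is anchored at $(k,j)$, and*
$$
\psi_{k,j}(k,j)=K^{-j},\qquad|\langle\delta,\psi_{k,j}\rangle|\le e^42^kK^j\|\delta\|_* .
$$
*In particular, $\|\delta\|_*=0$ implies $\delta=0$.*

(b) *If $\sum_\ell\ell\,(\delta U_{h,t})_\ell=0$ for all $h$ and $t$, then $\delta_{k,j}=0$ whenever $j<K-c$.*

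*Proof.* (a) The anchoring is clear. Let each outstanding customer arrive at $\tau$ with probability $x$, and observe the queue at once. This gives
$$
\big|\langle\delta,z^L(1+x(z-1))^N\rangle\big|\le\|\delta\|_*,\qquad|z|\le1,\ x\in[0,1].
$$
By Markov's inequality, the coefficient of $x^a$ is at most $(2K^2)^a\|\delta\|_*/a!$ in modulus. That coefficient is $(z-1)^a\langle\delta,z^L\binom Na\rangle$. Cauchy's estimate on $|z|=1/2$ then yields
$$
\Big|\Big\langle\delta,\binom Na1\{L=\ell\}\Big\rangle\Big|\le2^\ell\frac{(4K^2)^a}{a!}\|\delta\|_* .
$$
On $\{L=\ell\}$ with $\ell=k-j$, we have $D=K-\ell-N$. Inclusion–exclusion gives
$$
\binom Dj=\sum_{a=0}^j(-1)^a\binom{K-\ell-a}{j-a}\binom Na .
$$
The stated bound follows from $\binom{K-\ell-a}{j-a}\le K^{j-a}$. The functions $\psi_{k,j}$ form a triangular basis, which proves the last assertion.

(b) Let $(Q\chi)(\ell)=\mu_\ell(\chi(\ell-1)-\chi(\ell))$ on $\{0,\dots,K\}$. Let $\mathcal V$ be the space of functions $\chi$ such that
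$$
\langle\delta,\mathrm E\chi(L+\mathrm{Bin}(N,x))\rangle=0\quad\text{for all }x\in[0,1].
$$
A burst at $\tau$ followed by a wait $w$ shows that $e^{wQ}\mathrm{id}\in\mathcal V$ for small $w\ge0$. Hence $\mathcal V$ contains every polynomial in $Q$ applied to $\mathrm{id}$. Now
$$
\mathrm{id}+Q\,\mathrm{id}=(\ell-c)^+,\qquad(Q+c)(\ell-n)^+=c(\ell-n-1)^+\quad(n\ge c).
$$
Thus $\mathcal V$ contains all functions that vanish on $\{0,\dots,c\}$, including $\binom\ell n$ for $n>c$. Since
$$
\mathrm E\binom{L+\mathrm{Bin}(N,x)}n=\sum_ax^a\binom Na\binom L{n-a},
$$
we obtain $\langle\delta,\binom Na\binom Lb\rangle=0$ whenever $a+b>c$.

Suppose that $\delta$ is nonzero at a state with $N+L=K-D>c$. Choose such a state $(N,L)=(a,b)$ with $a+b$ maximal. Then $\langle\delta,\binom Na\binom Lb\rangle$ equals the value of $\delta$ at that state, a contradiction. ∎

### 3.2 Perturbations of the past

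Write $r(k,j)=\mu_{k-j}$ for the rate at which $D$ increases. Lemmas 4 and 5 use only $0\le r\le c$ and $r(0,0)=0$.

Let $0<u\le\tau$, and identify $y\in[0,1]$ with the time $\tau-u+uy$. Given arrivals at $y_1,\dots,y_k$, the probability that $D(\tau)=j$ is
$$
P_j(\boldsymbol y;u)=u^j\int_{0<z_1<\dots<z_j<1}\ \prod_{n=1}^jr(\alpha(z_n),n-1)\,\exp\Big(-u\int_0^1r(\alpha(y),\zeta(y))\,\mathrm dy\Big)\mathrm d\boldsymbol z. \tag{3}
$$
Here $\alpha(y)$ and $\zeta(y)$ count the $y_i$ and the $z_i$ in $[0,y]$. This expression is continuous in $\boldsymbol y$ and entire in $u$, and $\sum_j|P_j(\boldsymbol y;u)|\le e^{2c|u|}$.

Below, $\|\omega\|$ is the total variation of a signed measure $\omega$. The vector $\boldsymbol p(\nu)$ is a polynomial in $\nu$, so its directional derivatives are defined.

**Lemma 4.** *Let $\nu$ be a probability measure and $\omega_1,\dots,\omega_m$ signed measures, all with finite support in $[0,\tau]$. Assume that each $\omega_b$ has total mass zero and $\|\omega_b\|\le1$. For functions $\psi_1,\dots,\psi_m$ bounded by one, put*
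$$
M_{ab}=\frac{\mathrm d}{\mathrm d\theta}\langle\boldsymbol p(\nu+\theta\omega_b),\psi_a\rangle\Big|_{\theta=0}.
$$
*Suppose that $M$ has at least $m'$ singular values that are $\ge s$, where $s\in(0,1]$. Let $V\ge\max\{1,K\varphi\}$. If $\sigma$ satisfies Definition 1(i) and has dimension less than $m'$, then there are pasts $g,g'$ with $\sigma(g)=\sigma(g')$ and*
$$
\max_a|\langle\boldsymbol p(g)-\boldsymbol p(g'),\psi_a\rangle|\ge\frac{s^2}{5V^2m^3}.
$$

*Proof.* Let $v$ range over the unit sphere of an $m'$-dimensional subspace on which $\|Mv\|_2\ge s\|v\|_2$. Put $\xi_v=\sum_bv_b\omega_b$, so that $\|\xi_v\|\le\sqrt m$. With $\rho=s/(4V^2m^2)$, define
$$
\nu_v=(1-\rho\|\xi_v\|)\nu+\rho(|\xi_v|+\xi_v).
$$
These are probability measures that depend continuously on $v$. They satisfy $\nu_v-\nu_{-v}=2\rho\xi_v$ and $\|\nu_v-\nu\|\le2\rho\sqrt m$.

The quantity $\langle\boldsymbol p(\nu),\psi_a\rangle$ is a sum over $k$ of $B_k$ times the integral, against $\nu^{\otimes k}$, of a function bounded by one. Its second derivative along the segment from $\nu$ to $\nu_v$ is therefore at most
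$$
\sum_kB_kk(k-1)\|\nu_v-\nu\|^2\le4V^2\rho^2m
$$
in modulus. Taylor's formula gives
$$
\max_a|\langle\boldsymbol p(\nu_v)-\boldsymbol p(\nu_{-v}),\psi_a\rangle|\ge\frac{2\rho s}m-4V^2\rho^2m=\frac{s^2}{4V^2m^3}.
$$

Spread each atom uniformly over a short adjacent subinterval of $(0,\tau]$, and mix in a small multiple of the uniform pdf. This produces pasts $g_v$ on a common partition, with heights continuous in $v$. By the continuity of (3), taken with $u=\tau$, we can make $\boldsymbol p(g_v)$ arbitrarily close to $\boldsymbol p(\nu_v)$, uniformly in $v$. The Borsuk–Ulam theorem applied to $v\mapsto\sigma(g_v)$ completes the proof. ∎

We now choose the perturbations. Let $R$ be a positive integer, and let $[y]$ denote the unit mass at $y$. For $1\le k,j\le R$, put
$$
\nu=\frac1R\sum_{i=0}^{R-1}\Big[\frac iR\Big],\qquad
\omega_{k,j}=\sum_{i=0}^{k-1}\sum_{a=0}^j\frac{(-1)^{k-1-i+j-a}}{2^{k-1+j}}\binom{k-1}i\binom ja\Big[\frac iR+\frac a{R^2}\Big]. \tag{4}
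$$
Thus $\omega_{k,j}$ takes a $j$-th difference inside each cell $[i/R,(i+1)/R]$, and then a $(k-1)$-st difference across cells. It has mass zero and $\|\omega_{k,j}\|\le1$. Define also
$$
b_j(\ell)=\sum_{a=0}^j(-1)^{j-a}\binom ja\prod_{n=0}^{a-1}r(\ell,n)\prod_{n=a}^{j-1}r(\ell+1,n),\qquad
\beta_{k,j}=\sum_{\ell=0}^{k-1}(-1)^{k-1-\ell}\binom{k-1}\ell b_j(\ell). \tag{5}
$$

**Lemma 5.** *Let $I\subset\{1,\dots,R\}^2$ be a set of states, and let $\psi_{k,j}$ be anchored at $(k,j)$ for each $(k,j)\in I$. Let $M(u)$ be the $I\times I$ matrix of Lemma 4 for these functions and the measures (4), placed in $[\tau-u,\tau]$.*

*The entries of $M(u)$ extend to entire functions bounded by $K\varphi e^{2c|u|}$. For $0<u\le\tau$ they are bounded by $K\varphi$. Moreover, $G(u)=u^{-\sum_{(k,j)\in I}j}\det M(u)$ is entire, and*
$$
G(0)=\prod_{(k,j)\in I}B_k\,\psi_{k,j}(k,j)\,\frac{k!\,\beta_{k,j}}{(2R)^{k-1}(2R^2)^j}. \tag{6}
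$$

*Proof.* Let $Y_2,\dots,Y_k$ be i.i.d. with law $\nu$. The derivative of $q_{k,j}$ in the direction $\omega$ is
$$
k\int\mathrm E P_j(y,Y_2,\dots,Y_k;u)\,\omega(\mathrm dy).
$$
This gives the bounds on the entries. Write the expectation as $u^j(\Phi_{k,j}(y)+O(u))$. The function $\Phi_{k,j}$ is obtained by omitting $u^j$ and the exponential in (3).

Let $y\in[i/R,(i+1)/R]$. Condition on the $Y$'s, and let $\ell$ of them be at most $i/R$. Split the integral according to the numbers of $z$'s before the cell, in $(i/R,y)$, in $(y,(i+1)/R)$, and after the cell. If the middle two numbers are $a$ and $a'$, the contribution is
$$
\frac{(y-i/R)^a\,((i+1)/R-y)^{a'}}{a!\,a'!}
$$
times a factor that does not depend on $y$. It has degree $j$ only when $a+a'=j$. In that case the factor is the product of rates in (5).

Hence $\Phi_{k,j}$ is a polynomial of degree at most $j$ on the cell, with $j$-th derivative
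$$
\mathrm E\,b_j\big(\mathrm{Bin}(k-1,x)\big),\qquad x=(i+1)/R .
$$
This is a polynomial in $x$ of degree at most $k-1$, in which $x^{k-1}$ has coefficient $\beta_{k,j}$. Taking the two differences in (4), we find
$$
k\int\Phi_{k,j}\,\mathrm d\omega_{k',j'}=
\begin{cases}
0,&j'>j,\ \text{ or }j'=j\text{ and }k'>k,\\[1mm]
\dfrac{k!\,\beta_{k,j}}{(2R)^{k-1}(2R^2)^j},&(k',j')=(k,j).
\end{cases}
$$
Because $\psi_{k,j}$ is anchored, row $(k,j)$ of $M(u)$ is divisible by $u^j$. After this division, its entry in column $(k',j')$ at $u=0$ is
$$
\sum_{n\le k}B_n\,\psi_{k,j}(n,j)\,n\int\Phi_{n,j}\,\mathrm d\omega_{k',j'}.
$$
The resulting matrix is triangular when $I$ is ordered first by $j$ and then by $k$. Its diagonal entries are the factors in (6). ∎

**Lemma 6.** *For $r(k,j)=\mu_{k-j}$, the number $\beta_{k,j}$ is a nonzero integer for every $(k,j)$ in*
$$
I_K=\{(1,1)\}\cup\{(k,j):c<k\le K,\ 1\le j\le k\}.
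$$

Appendix A contains the calculation.

### 3.3 The minimal dimension

**Theorem 7.** *In the CTBP/M/$c$ queue with $K\ge c$, for all $\tau\in(0,T)$ and $\varphi\in(0,1)$,*
$$
d(K,0;\varphi)=1+\frac{(K-c)(K+c+1)}2 .
$$
*If $\Pi$ is required to return only $\mathrm E[L(t)]$, without error, the minimal dimension is smaller by at most $(c+1)(c+2)/2$.*

*Proof.* The stated number is $|I_K|$. When $k\le c$ nobody waits, so $q_{k,\cdot}$ is the binomial pmf with parameters $k$ and $q_{1,1}$. Also $\sum_jq_{k,j}=1$ for every $k$. Hence $(q_{k,j}(g))_{(k,j)\in I_K}$ determines $\boldsymbol p(g)$ and is a $0$-summary.

For the lower bound, apply Lemma 5 with $R=K$, $I=I_K$, and $\psi_{k,j}$ the indicator of $(k,j)$. Lemma 6 gives $G(0)\ne0$, so $M(u)$ is invertible for small $u>0$. By Lemma 4, any summary of dimension less than $|I_K|$ takes equal values at two pasts with $\boldsymbol p(g)\ne\boldsymbol p(g')$. This contradicts (1) and Lemma 3(a).

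For the mean, repeat the argument with $I=\{(k,j)\in I_K:j<K-c\}$ and Lemma 3(b). Only $(c+1)(c+2)/2$ states have $j\ge K-c$. ∎

## 4 Summaries with a prescribed error bound

The procedure of [8] takes an error bound as input. We next determine how much such a tolerance can save. Throughout this section we assume
$$
\tau\ge1,\qquad T-\tau\ge1, \tag{7}
$$
and we write $\Lambda=\log(1/\epsilon)$. The symbol $\delta$ denotes a difference of two probability vectors.

### 4.1 Lower bounds

The estimate in Lemma 3(a) deteriorates as $K$ grows. Observing the departures gives an estimate that is free of $K$.

**Lemma 8.** *For $j\ge1$ and $j+c\le k\le K$, there is a function $\psi_{k,j}$ anchored at $(k,j)$ such that*
$$
\psi_{k,j}(k,j)\ge\frac1{2^{k+1}c},\qquad|\langle\delta,\psi_{k,j}\rangle|\le2e^{4c}4^kk!\,\|\delta\|_*^\vartheta .
$$

*Proof.* Let $(\mathcal D\psi)(k,j)=\mu_{k-j}(\psi(k,j+1)-\psi(k,j))$. This operator has norm at most $2c$ for the supremum norm. Put $\chi_i=1\{D=i\}$.

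Let all outstanding customers arrive at $\tau+w$. The queue length is then $K$ minus the number of departures. Therefore the entire function $w\mapsto\langle\delta,e^{w\mathcal D}\chi_i\rangle$ is bounded by $\|\delta\|_*$ on $[0,1]$. On $|w|=2$ it is bounded by $2e^{4c}$. By (2) and Cauchy's estimate,
$$
|\langle\delta,\mathcal D^b\chi_i\rangle|\le2e^{4c}4^bb!\,\|\delta\|_*^\vartheta,\qquad b\ge0. \tag{8}
$$

Now take $b=k-j-c+1$, so that $b+1\le k$, and set
$$
\psi_{k,j}=\frac{c\,\mathcal D^b\chi_{j+b}-\mathcal D^{b+1}\chi_{j+b+1}}{2(2c)^{b+1}}.
$$
Then $|\psi_{k,j}|\le1$, and (8) gives the required upper bound. The numerator vanishes on $\{D<j\}$. At a state $(k',j)$ it equals
$$
(c-\mu_{k'-k+c-1})\prod_{n=0}^{b-1}\mu_{k'-j-n}.
$$
This is zero for $k'>k$ and equals $c^b$ for $k'=k$. ∎

We do not estimate the inverse of $M(u)$. A lower bound on its determinant is enough, because it forces most singular values to be large.

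**Lemma 9.** *There is an absolute constant $C$ with the following property. Let $c<R\le K$ and $1\le J\le R-c$ be integers, let $H\ge R+J\log R$, and put*
$$
I=\{(k,j):1\le j\le J,\ j+c\le k\le R\}.
$$
*Suppose that for each $(k,j)\in I$ there is a function $\psi_{k,j}$ anchored at $(k,j)$ such that $\psi_{k,j}(k,j)\ge e^{-H}$ and $|\langle\delta,\psi_{k,j}\rangle|\le e^H\|\delta\|_*^\vartheta$ for all $\delta$. If $\eta\in(0,1)$ and $\Lambda\ge CH/\eta$, then $d(K,\epsilon)\ge(1-\eta)|I|$.*

*Proof.* All implied constants in this proof are absolute. Put $m=|I|\le R^2$, choose $\varphi=R/(2K)$, and apply Lemma 5. For $(k,j)\in I$,
$$
B_k\ge\Big(\frac{K\varphi}k\Big)^k(1-\varphi)^K\ge4^{-R},\qquad\frac{k!}{(2R)^{k-1}}\ge e^{-2R},\qquad(2R^2)^j\le e^{2H}.
$$
Lemma 6 gives $|\beta_{k,j}|\ge1$. Thus $|G(0)|\ge e^{-O(Hm)}$ by (6). On $|u|=2$ we have $|G(u)|\le(mRe^{4c})^m\le e^{O(Hm)}$, because $c<R$.

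By (2), some $u\in[1/2,1]$ satisfies $|G(u)|\ge e^{-O(Hm)}$. This $u$ is admissible because $\tau\ge1$, and
$$
|\det M(u)|\ge2^{-Jm}|G(u)|\ge e^{-O(Hm)}.
$$

Let $m'=\lceil(1-\eta)m\rceil$. Let $s$ be the minimum of $1$ and the $m'$-th largest singular value of $M(u)$. Every singular value is at most $mR$, and $m-m'+1>\eta m$. Hence
$$
|\det M(u)|\le(mR)^ms^{\eta m},\qquad\text{so that}\qquad s\ge e^{-O(H/\eta)}.
$$

Suppose that an $\epsilon$-summary has dimension less than $m'$. Lemma 4 with $V=R$, together with (1), gives $e^H(2\epsilon)^\vartheta\ge e^{-O(H/\eta)}$. This is impossible if $\Lambda\ge CH/\eta$ and $C$ is large enough. ∎

**Theorem 10.** *There is an absolute constant $C$ such that the following hold in the CTBP/M/$c$ queue under (7), for every integer $R$ with $c<R\le K$.*

(a) *If $\eta\in(0,1)$ and $\Lambda\ge C\eta^{-1}R\log R$, then*
$$
d(K,\epsilon)\ge(1-\eta)\frac{(R-c)(R-c+1)}2.
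$$

(b) *If $J$ is an integer with $1\le J\le R-c$ and $\Lambda\ge C(R+J\log K)$, then*
$$
d(K,\epsilon)\ge\frac{J(R-c)}4.
$$

*Proof.* For (a), use Lemma 9 with $J=R-c$, the functions of Lemma 8, and $H=O(R\log R)$.

For (b), use the functions of Lemma 3(a), with $H=O(R+J\log K)$ and $\eta=1/2$. Here $\|\delta\|_*\le2\|\delta\|_*^\vartheta$ because $\|\delta\|_*\le2$, and $|I|\ge J(R-c)/2$. ∎

Taking $R=K$ in (a) shows that, for fixed $c$ and $\eta$, an error of $K^{-CK/\eta}$ saves at most a fraction $\eta+o(1)$ of the variables as $K\to\infty$.

### 4.2 A matching construction for a fixed horizon

**Theorem 11.** *Fix $c$, $\tau$ and $T$ satisfying (7). For all sufficiently small $\epsilon>0$ and all $K>c$,*
$$
d(K,\epsilon)\asymp\min\Big\{K,\frac\Lambda{\log\Lambda}\Big\}^2+\min\{K,\Lambda\}\min\Big\{K,\frac\Lambda{\log K}\Big\}. \tag{9}
$$
*The implied constants and the threshold for $\epsilon$ depend only on $c$ and $T$. In contrast, the $\mathrm M_t/\mathrm M/c$ queue with arrival rate $Kf(t)$ has an $\epsilon$-summary of dimension at most $6\Lambda+1$ for all $K$ and $\varphi$.*

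**Remark 12.** The order in (9) is $K^2$ precisely when $\Lambda$ is at least of order $K\log K$. For $K\ge\Lambda$ it is
$$
\frac{\Lambda^2}{\log K}+\frac{\Lambda^2}{\log^2\Lambda}.
$$
Thus the dimension is not monotone in $K$. It reaches order $\Lambda^2/\log\Lambda$ at $K\approx\Lambda$, and falls to order $\Lambda^2/\log^2\Lambda$ as $K\to\infty$.

*Proof of Theorem 11.* We begin with the lower bound. Let $a>0$ be a small constant, and note that $R>c$ implies $R-c\ge R/(c+1)$. The first term of (9) follows from Theorem 10(a) with $\eta=1/2$ and $R=\min\{K,\lfloor a\Lambda/\log\Lambda\rfloor\}$. The second follows from Theorem 10(b) with
$$
R=\min\{K,\lfloor a\Lambda\rfloor\},\qquad J=\min\{R-c,\lfloor a\Lambda/\log K\rfloor\},
$$
provided $J\ge1$. If $J=0$, the second term is $O(\min\{K,\Lambda\})$ and is absorbed by the first.

We prove the upper bounds in four steps. All $o(\epsilon)$ terms are uniform in $K,\varphi,g,h,t$.

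*Step 1: Postponing arrivals.* Generate services by a Poisson process of rate $c$ with independent uniform marks in $\{1,\dots,c\}$. An epoch with mark $i$ causes a departure if and only if $L\ge i$. Put $n=\lceil2\Lambda/\log\Lambda\rceil$. The probability of more than $n$ epochs in $[0,T]$ is at most $(cT)^n/n!=o(\epsilon)$.

Let $\varphi_0=\min\{\varphi,2\Lambda/K\}$, and define $\tau_0\le\tau$ by $\int_0^{\tau_0}f=\varphi_0$. Call the customers who arrive by $\tau_0$ *early*, and let $A_0$ be their number. Let $D_0$ be the number of departures by $\tau$ in a system that receives only the early customers. The joint pmf $\boldsymbol p^0(g)$ of $(A_0,D_0)$ is continuous in the heights of $g$. From $\mathrm Ez^{A_0}\le e^{K\varphi_0(z-1)}$, $z>0$, we obtain
$$
\Pr[A_0>6\Lambda]\le e^{4\Lambda}3^{-6\Lambda}=o(\epsilon).
$$
If $\varphi_0<\varphi$, the same inequality gives
$$
\Pr[A_0<n+c]\le3^{n+c}e^{-4\Lambda/3}=o(\epsilon).
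$$

Modify the system by postponing all arrivals in $(\tau_0,\tau]$ to time $\tau$. If $\varphi_0=\varphi$, nothing changes. Otherwise, suppose that $A_0\ge n+c$ and that there are at most $n$ epochs. Both systems then hold at least $c$ customers throughout $[\tau_0,T]$, so they have the same departures. Consequently,
$$
\|\boldsymbol\pi(t,K)-\boldsymbol p^0(g)U^0_{h,t}\|_1=o(\epsilon),\qquad t\in(\tau,T]. \tag{10}
$$
Here $U^0_{h,t}$ gives the queue length pmf in the modified system conditional on $(A_0,D_0)$. It does not depend on $g$.

*Step 2: The case $K\le\Lambda^5$.* Store $p^0_{k,j}$ for $k\le\min\{K,6\Lambda\}$ and $j\le\min\{k,n\}$. The other entries have total mass $o(\epsilon)$, so (10) shows that this is an $\epsilon$-summary. Since $\log K\le5\log\Lambda$, its dimension is at most a constant times the second term of (9).

*Step 3: The case $K>\Lambda^5$.* Put $k^*=\lfloor6\Lambda\rfloor$ and $a_0=\lceil12\Lambda/\log K\rceil$, and let
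$$
S=\{(k,j):2n+c\le k\le k^*,\ j\le n\}.
$$
Store $p^0_{k,j}$ for all $k<2n+c$. Store also the partial moments
$$
\langle\boldsymbol p^0,A^a1_S1\{L=\ell\}\rangle,\qquad\langle\boldsymbol p^0,A^a1_S1\{D=j\}\rangle,
$$
for $0\le a<a_0$, $0\le\ell\le k^*$ and $0\le j\le n$. These are $O(n^2+\Lambda a_0)=O(n^2+\Lambda^2/\log K)$ numbers, as (9) requires.

Let two pasts have the same stored numbers, and let $\delta$ be the difference of their vectors $\boldsymbol p^0$. By (10), it suffices to show that the rows in $S$ contribute $o(\epsilon)$ to $\|\delta U^0_{h,t}\|_1$.

From a state $(k,j)\in S$, all servers remain busy unless there are more than $n$ epochs. The corresponding row of $U^0_{h,t}$ is therefore within $o(\epsilon)$ of the pmf of
$$
k-j+\mathrm{Bin}(K-k,x)-Z .
$$
Here $Z$ is an independent Poisson variable with mean $c(t-\tau)$, and $x$ is the probability that a customer who is not early arrives by $t$. We may discard $Z$, since convolution with a pmf does not increase the $\ell_1$ norm.

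Suppose first that $x\le1/2$, and put $y=x(z-1)$. The generating function of $k-j+\mathrm{Bin}(K-k,x)$ is
$$
z^{k-j}(1+y)^{K-k}=z^{k-j}\sum_{a=0}^{k^*}\binom{k^*-k}a\,y^a(1+y)^{K-k^*}. \tag{11}
$$
Multiply by $\delta_{k,j}$ and sum over $S$. The terms with $a<a_0$ cancel, because the first family of stored moments agrees.

For the remaining terms we use the $\ell_1$ norm of the coefficients in $z$, which is submultiplicative. Let $K'=\lfloor(K-k^*)/k^*\rfloor$. A binomial pmf is unimodal, and its maximum is at most half the reciprocal of its standard deviation [1]. Hence
$$
\|y(1+y)^{K'}\|_1\le\sqrt{\frac{x}{K'(1-x)}}=O\big(\sqrt{\Lambda/K}\big).
$$
We have $aK'\le K-k^*$ and $\|1+y\|_1=1$. The $a$-th term of (11) therefore has norm at most
$$
\big(O(\Lambda^{3/2}K^{-1/2})\big)^a\le K^{-a/6}
$$
for small $\epsilon$. The total contribution is $O(K^{-a_0/6})=O(\epsilon^2)$.

If $x>1/2$, write the variable as $K-j-\mathrm{Bin}(K-k,1-x)$. The same argument applies with $y=(1-x)(z^{-1}-1)$ and the second family of moments. This proves (9).

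*Step 4: Poisson arrivals.* The coupling in Step 1 applies with $A_0$ Poisson of mean $K\varphi_0$. The remaining arrivals are now independent of $(A_0,D_0)$, so the modified system depends on this pair only through $A_0-D_0$. The pmf of $A_0-D_0$ on $\{0,\dots,\lfloor6\Lambda\rfloor\}$ is thus an $\epsilon$-summary. ∎

## 5 Examples

The numerical study in [8] includes the case $c=2$, $K=1{,}000$. The vector used there has $501{,}501$ entries. Of these, $500{,}500$ remain after the known distribution of the number of arrivals is taken into account. By Theorem 7, an exact summary needs $500{,}498$ variables. The two further redundancies express that two customers never wait for two servers. An exact summary for the mean alone still needs at least $500{,}492$ variables.

The next example shows that service phases can multiply the dimension.

**Proposition 13.** *Consider the single-server first-come first-served queue with CTBP arrivals and $\kappa$-stage Erlang service times. For all $K\ge1$, $\tau\in(0,T)$ and $\varphi\in(0,1)$, the minimal dimension of a $0$-summary is $\kappa K(K+1)/2$.*

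*Proof.* Scale time so that each stage has rate one. Let $j\in\{0,\dots,\kappa k\}$ count completed stages, so that $r(k,j)=1\{j<\kappa k\}$. The numbers $q_{k,j}$ with $1\le j\le\kappa k$ form a summary of the stated dimension.

In (5), the product of rates equals one if $a\le\kappa\ell$ and $j\le\kappa(\ell+1)$, and zero otherwise. Summing over $a$ gives
$$
|b_j(\ell)|=\binom{j-1}{\kappa\ell}1\{\kappa\ell<j\le\kappa(\ell+1)\}.
$$
Thus $b_j$ is nonzero only at $\ell=\lceil j/\kappa\rceil-1$, and $\beta_{k,j}\ne0$ for $1\le j\le\kappa k$. Apply Lemmas 4 and 5 with $R=\kappa K$ and indicator functions. Any smaller summary then takes equal values at two pasts with $\delta=\boldsymbol p(g)-\boldsymbol p(g')\ne0$.

It remains to show that $\|\delta\|_*=0$ forces $\delta=0$. Wait for a time $w$, and then release a burst with probability $x$. The functions $z^L(1+x(z-1))^N$ of $(z,x)$ are linearly independent. The joint pmf of $(N,L)$ just before the burst is therefore the same for both pasts. Its entry at $(K-k,0)$ gives
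$$
\sum_j\delta_{k,j}\Pr[\mathrm{Poi}(w)\ge\kappa k-j]=0
$$
for all small $w\ge0$. These probabilities vanish to different orders at $w=0$, so $\delta=0$. ∎

## 6 Conclusion

For exponential servers, the joint distribution used in [8] is a minimal continuous description of the past, apart from the normalizations and the relations that hold when nobody waits. The lower bound is stable under small errors. For a fixed horizon, Theorem 11 gives the trade-off among population, error and dimension up to constant factors.

The bounds are worst-case bounds over piecewise constant densities, with no limit on the number or height of the pieces. They count variables carried forward in time. They do not bound running time, and they do not cover methods that reread the past density or consult the future density when deciding what to store.

Theorems 7 and 10 remain valid when the service capacity $cT$ grows in proportion to $K$, but the construction in Theorem 11 does not. The optimal dimension in that regime, at moderate accuracy, remains open.

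## Appendix A: Proof of Lemma 6

The numbers $\beta_{k,j}$ are integers by (5).

For $j=1$, we have $b_1(\ell)=\mu_\ell-\mu_{\ell+1}=-1\{\ell<c\}$. Hence $\beta_{1,1}=-1$, and for $k>c$,
$$
|\beta_{k,1}|=\Big|\sum_{\ell=0}^{c-1}(-1)^\ell\binom{k-1}\ell\Big|=\binom{k-2}{c-1}>0 .
$$

Let $j\ge2$. For every $a$, the product of rates in (5) equals $\mu_{\ell+1-a}\prod_{n=0}^{j-2}\mu_{\ell-n}$. Writing $\Delta$ for the forward difference, we obtain
$$
b_j(\ell)=(-1)^j(\Delta^j\mu)_{\ell+1-j}\prod_{n=0}^{j-2}\mu_{\ell-n}.
$$
The product vanishes unless $\ell\ge j-1$, so only nonnegative indices of $\mu$ matter. For $i\ge0$ we have $(\Delta^2\mu)_i=-1\{i=c-1\}$. Therefore
$$
b_j(\ell)=(-1)^{j+1+\ell-c}\binom{j-2}{\ell-c}\prod_{n=0}^{j-2}\mu_{\ell-n}.
$$
The sign alternates with $\ell$, so all nonzero terms in the sum defining $\beta_{k,j}$ have the same sign. The term with $\ell=\max\{c,j-1\}$ is nonzero, and it occurs in that sum when $k>c$ and $k\ge j$. ∎
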